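\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\eps}{\epsilon}

\title{\textbf{Triangular Flows Oversmooth:\\ Exact Rates, Generic Lower Bounds,\\ and Dimension Ordering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
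Triangular flows are fitted by minimizing an empirical Kullback-Leibler (KL) divergence. Over a ball of $s$-smooth maps in dimension $d<2s$, this procedure estimates the density at the minimax rate. We show that it fails to estimate the Kn\"othe-Rosenblatt map at the minimax rate, for every $d\ge2$ and every integer $s\ge1$. Its worst-case squared $L^2$ risk has exact order $n^{-2s/(2s+d)}$ for $d<2s$ and $n^{-s/d}$ for $d>2s$, whereas $n^{-2s/(2s+d-1)}$ is attainable. For $d<2s$, the lower bound holds in every neighborhood of every smooth target in the interior of the model, even if the radius of the ball is selected from the data in a bounded range. Up to an arbitrarily slowly vanishing factor, it also holds infinitely often for a generic fixed target. Under anisotropic smoothness, the estimator has the same exponent in all $d!$ orderings of the coordinates.
\end{abstract}

\section{Introduction}

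A triangular flow is trained to fit a density, but the object one keeps after training is a map. Its components are rescaled conditional distribution functions, and its inverse is the sampler. It is therefore natural to ask how well the map itself is estimated.

Irons, Scetbon, Pal and Harchaoui~\cite{irons} studied the minimizer of the empirical Kullback-Leibler (KL) objective over a ball of $s$-smooth triangular maps. They bounded its KL risk, and its squared distance to the Kn\"othe-Rosenblatt (KR) map in a Sobolev-type norm, by $n^{-1/2}$ for $d<2s$ and by $n^{-s/d}$ for $d>2s$. For anisotropic densities, their bound is smallest when the coordinates are sorted by increasing smoothness. Wang and Marzouk~\cite{wm} improved the first KL rate to $n^{-2s/(2s+d)}$, which is minimax.

All of these losses involve the Jacobian, so they measure the error in the density. The map is obtained by integrating the density, and integration should help. In squared $L^2$ loss, the KR map can be estimated at the rate $n^{-2s/(2s+d-1)}$, and under anisotropic smoothness the corresponding exponent depends on the ordering. One might hope that the KL estimator shares this gain. Maximum likelihood over a univariate Sobolev ball does gain from integration~\cite{nickl}, and so do plug-in estimators of Brenier maps~\cite{manole}. The recent survey~\cite{survey} points out that optimality for the density does not settle the question, and that matching bounds for an estimated KR map are not available.

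\paragraph{Contributions.}
We prove that the KL estimator gains nothing from integration when $d\ge2$. Even in $L^1$, its error in the map has the same order as its error in the density. Thus the rate $n^{-1/2}$ of~\cite{irons} improves to $n^{-2s/(2s+d)}$ and no further, and the rate $n^{-s/d}$ does not improve at all, even after the derivatives are dropped from the loss. No ordering of the coordinates changes the exponent.

The main result is Theorem~\ref{thm:main}. The lower bounds known to us for such constrained estimators use a divergent entropy integral and a target at or near the boundary of the model. Theorem~\ref{thm:main} applies when the entropy integral converges, the estimator is minimax for the density, and the target uses an arbitrarily small fraction of the radius. It covers the smoothness norms of both~\cite{irons} and~\cite{wm}.

\section{Triangular Flows}

\paragraph{Kn\"othe-Rosenblatt rearrangement.}
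We work on $\X=[0,1]^d$ with $d\ge2$, and observe an i.i.d.\ sample of size $n$ from a positive target density $f$. Write $P$ and $P_n$ for the true and empirical distributions, $D_k=\partial/\partial x_k$, and $\|\cdot\|_p$ for Lebesgue norms on $\X$. The following assumption is in force throughout.

\begin{assumption}
The source density is $g(y)=\prod_k g_k(y_k)$, where each $g_k$ is a positive $C^\infty$ density on $[0,1]$, with distribution function $G_k$.
\end{assumption}

This includes the uniform density and the truncated standard Gaussian. The latter is strongly log-concave, as required in~\cite[Theorem 4.1]{irons}. The KR map from $f$ to $g$ has components
\[
S^f_k(x)=G_k^{-1}\big(F_k(x_k\mid x_{(k+1):d})\big),
\]
where $F_k$ is the conditional distribution function of $X_k$ given $X_{k+1},\dots,X_d$ under $f$.

\paragraph{Smoothness classes.}
Fix positive integers $\s=(s_1,\dots,s_d)$. For $\alpha\in\mathbb Z_+^d$ set
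\[
[\alpha]=\sum_{j}\frac{\alpha_j}{s_j},\qquad \A=\{\alpha:[\alpha]\le1\},\qquad \|h\|_\s=\max_{\alpha\in\A}\|D^\alpha h\|_\infty,
\]
with derivatives understood weakly. Our rates are expressed through
\[
\beta=\sum_{j=1}^d\frac1{s_j},\qquad \beta_1=\sum_{j=2}^d\frac1{s_j},\qquad
r_n=\begin{cases}n^{-2/(2+\beta)},&\beta\le2,\\ n^{-1/\beta},&\beta\ge2.\end{cases}
\]
In the isotropic case $s_j=s$, we have $\A=\{|\alpha|\le s\}$, $\beta=d/s$ and $\beta_1=(d-1)/s$.

\begin{definition}\label{def:class}
Fix a norm on $\mathbb R^{2|\A|}$ that is non-decreasing in the absolute value of each entry. Let $\N_k(h)$ be this norm of the vector $(\|D^\alpha h\|_\infty,\|D^\alpha D_kh\|_\infty)_{\alpha\in\A}$. The class $\T(M)$ consists of the upper triangular bijections $S$ of $\X$ with
\[
\N_k(S_k)\le M,\qquad \min_\X D_kS_k\ge1/M,\qquad k=1,\dots,d.
\]
We call $S$ interior to $\T(M)$ if all these inequalities are strict. We put $\F(M)=\{f:S^f\in\T(M)\}$.
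\end{definition}

The maximum norm is used in~\cite{irons}. The larger of two $\ell^1$ norms is used in~\cite{wm}, and rescaling it allows the two bounds in the definition to be set separately. Requiring continuous derivatives would not affect our lower bounds; see Remark~\ref{rmq:closure}.

\begin{rmq}
Definition 3.1 of~\cite{irons} is written with the larger index set $\{\alpha:\alpha_j\le s_j\ \forall j\}$, which that paper identifies with smoothness of total order $s$ in the isotropic case. The two notions differ. Like~\cite{wm}, we use total order, since it is this class that contains the KR map of every positive $s$-smooth density for large $M$. We make no claim about the smaller class with dominating mixed derivatives.
\end{rmq}

\subsection{The Kullback-Leibler estimator}

Fix a deterministic tolerance $e_n=o(r_n)$. A \emph{KL estimator with radius $M$} is a measurable choice of $S^n\in\T(M)$ that comes within $e_n$ of
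\begin{equation}\label{eq:objective}
\inf_{S\in\T(M)}\ -P_n\Big[\log g(S)+\sum_{k=1}^d\log D_kS_k\Big].
\end{equation}
Any lower bound needs some restriction on the tolerance, since otherwise $S^f$ itself would qualify.

We first record two upper bounds for comparison. The first is essentially that of~\cite{irons} for $\beta\ge2$, and is the anisotropic form of the bound of~\cite{wm} for $\beta<2$. The second is the usual regression rate for a conditional distribution function; compare~\cite{bcl}.

\begin{prop}\label{prop:upper}
The following bounds hold uniformly over $f\in\F(M)$.
\begin{enumerate}
\item Every KL estimator with radius $M$ satisfies
\[
\E\Big[\mathrm{KL}(S^n\#f|g)+\|S^n-S^f\|_2^2+\sum_k\|D_k(S^n_k-S^f_k)\|_2^2\Big]\lesssim r_n,
\]
with an additional factor $\log n$ if $\beta=2$.
\item There is an estimator $\tilde S^n\in\T(M)$ with $\E\|\tilde S^n-S^f\|_2^2\lesssim n^{-2/(2+\beta_1)}$.
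\end{enumerate}
\end{prop}

The second rate is always smaller than $r_n$ by a power of $n$. Proofs not given in the main text are in the Supplement.

\section{Lower Bounds in the Smooth Regime}

\subsection{A local lower bound}

\begin{theorem}\label{thm:main}
Suppose $\beta<2$. Let $f_0$ be a positive $C^\infty$ density whose KR map is interior to $\T(M_0)$, and let $M_1\ge M_0$, $\rho>0$ and $\delta\in(0,1)$. There are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every KL estimator $S^n$ with a possibly data-dependent radius in $[M_0,M_1]$, there is a $C^\infty$ density $f\in\F(M_0)$ such that $\|f-f_0\|_\s\le\rho$ and
\[
\PP_f\Big(\|S^n_1-S^f_1\|_1\ge c\,n^{-1/(2+\beta)}\Big)\ge1-\delta .
\]
\end{theorem}

The density $f$ comes from an explicit list whose length does not depend on $n$. When $f_0$ and $g$ are uniform, the list consists of the densities
\[
1+\rho_0\sqrt{r_n}\,\sin(2\pi mx_1)\prod_{j\ge2}\sin(2\pi k_jx_j),\qquad k_j=\lceil r_n^{-1/(2s_j)}\rceil,\quad m=1,\dots,J.
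\]
These are low-amplitude versions of the sine densities used in the experiments of~\cite{irons}.

\paragraph{Outline of the proof.}
The targets oscillate slowly in $x_1$, so an accurate estimate of $S_1$ must reproduce their oscillation at almost full amplitude. Suppose this happens for two targets observed with the same noise. By convexity the two estimation errors nearly coincide, and so the two fits differ by a sine wave. Both fits obey the smoothness constraints. After slight smoothing, their average therefore has slack, on most of the cube, in each top-order constraint that involves no extra derivative in $x_1$.

The other constraints may have no slack, so a generic perturbation is not available. We use bumps on boxes that are long in $x_1$ and thin in the other directions. They barely affect the other constraints, and they can be signed to agree with the noise. For a suitable aspect ratio they increase the likelihood, which contradicts optimality.

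\paragraph{Inverse maps and conditional sampling.}
Maps in $\T(M)$ are uniformly bi-Lipschitz. For two such maps and $y=\tilde S(x)$, we have $S(x)-\tilde S(x)=S(\tilde S^{-1}(y))-S(S^{-1}(y))$. Hence $\|S-\tilde S\|_p\asymp\|S^{-1}-\tilde S^{-1}\|_p$, and all our $L^p$ bounds also hold for the sampler $(S^n)^{-1}$.

Moreover, $\|G_1(S^n_1)-G_1(S^f_1)\|_1$ is the $1$-Wasserstein distance between the fitted and true laws of $X_1$ given $x_{2:d}$, integrated over $x_{2:d}$. It is comparable to $\|S_1^n-S_1^f\|_1$, so the fitted flow is also a rate-suboptimal conditional sampler.

\subsection{Generic targets}

The results of~\cite{irons} concern a fixed target and a sufficiently large radius. The lower bound extends to that setting. Let $\mathcal D$ be the set of positive densities in the $\|\cdot\|_\s$-closure of $C^\infty(\X)$. It is an open subset of a complete metric space, so its residual subsets are dense. In the isotropic case it consists of all positive $C^s$ densities.

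\begin{corollary}\label{cor:generic}
Suppose $\beta<2$ and let $a_n\downarrow0$. For each ordering of the coordinates and each integer $M$ with $\T(M)\neq\emptyset$, fix a sequence of KL estimators with radius $M$. For all $f$ in a residual subset of $\mathcal D$, in every ordering and for every sufficiently large integer $M$,
\[
\limsup_{n\to\infty}\PP_f\Big(\|S^n-S^f\|_1>a_n\,n^{-1/(2+\beta)}\Big)=1 .
\]
\end{corollary}

\begin{proof}
Fix the ordering and $M$. The functions $S^f_k$ and $D_kS^f_k$ are built from $f$ by integration, division and composition with smooth functions. They therefore depend continuously on $f$ in $\|\cdot\|_\s$. Hence the set $\mathcal U$ of $f\in\mathcal D$ with $S^f$ interior to $\T(M)$ is open.

Let $\mathcal U_l\subset\mathcal U$ be the set where the displayed probability exceeds $1-1/l$ for some $n\ge l$. For fixed $n$, this probability is lower semicontinuous in $f$ by Fatou's lemma, so $\mathcal U_l$ is open. Smooth densities are dense in $\mathcal U$, so Theorem~\ref{thm:main} shows that $\mathcal U_l$ is dense in $\mathcal U$. Thus $\mathcal U\setminus\mathcal U_l$ is nowhere dense. Remove these countably many sets, over all $l$, $M$ and orderings. Each remaining $f$ belongs to $\mathcal U$ once $M$ is large, and then to every $\mathcal U_l$.
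\end{proof}

\section{Rough Densities and Dimension Ordering}

\paragraph{Rough densities.}
For $\beta\ge2$ we prove a worst-case bound. Here we adapt the known strategy of choosing a target that exhausts a constraint~\cite{kggs,xwang}, and show that the resulting error survives integration in $x_1$.

\begin{theorem}\label{thm:rough}
Suppose $\beta\ge2$, take the maximum norm in Definition~\ref{def:class}, and let $M>1$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $n$, some $C^\infty$ density $f\in\F(M)$ satisfies
\[
\PP_f\Big(\|S^n_1-S^f_1\|_1\ge c\,n^{-1/(2\beta)}\Big)\ge1-\delta
\]
for every KL estimator with radius $M$. If $\beta=2$, the constant $c$ is replaced by a negative power of $\log n$.
\end{theorem}

\paragraph{Dimension ordering.}
Reordering the coordinates permutes $\s$ and leaves $\beta$ unchanged. Combining Proposition~\ref{prop:upper}, Theorem~\ref{thm:main} with $f_0=g$, and Theorem~\ref{thm:rough} gives the exact rate.

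\begin{corollary}\label{cor:exact}
Take the maximum norm in Definition~\ref{def:class} and let $M>1$. In every ordering of the coordinates, every KL estimator with radius $M$ satisfies, as $n\to\infty$,
\[
\sup_{f\in\F(M)}\E\|S^n-S^f\|_2^2\asymp
\begin{cases}n^{-2/(2+\beta)},&\beta<2,\\ n^{-1/\beta},&\beta>2.\end{cases}
\]
For $\beta=2$, the risk is $n^{-1/2}$ up to logarithmic factors.
\end{corollary}

For $\beta<2$, the orderings can also be compared on one common set of targets. Take any positive smooth $f_0$ and $0<\rho<\min f_0$. For large $M$, the densities with $\|f-f_0\|_\s\le\rho$ belong to $\F(M)$ in every ordering, and the worst-case risk over them has order $r_n$ in each.

The ordering $s_1\le\dots\le s_d$ recommended in~\cite[Theorem 4.3]{irons} does minimize $\beta_1$, so it benefits the estimator of Proposition~\ref{prop:upper}(2). The KL estimator cannot turn it into a better exponent. For example, let $d=2$, with one derivative in one coordinate and $s\ge2$ in the other. In the recommended ordering, the map can be estimated at the rate $n^{-2s/(2s+1)}$, which is nearly parametric for large $s$. The KL estimator has rate $n^{-2s/(3s+1)}$ in both orderings, which is always slower than $n^{-2/3}$. This is compatible with the finite-sample effects of ordering observed in~\cite{irons}.

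\section{Discussion}

\paragraph{Related work.}
The closest works are~\cite{irons} and~\cite{wm}, which prove upper bounds for the estimator studied here. Rate-suboptimality of minimum contrast estimators goes back to Birg\'e and Massart~\cite{bm}. Kur, Gao, Guntuboyina and Sen~\cite{kggs} proved it for convex regression with $d\ge5$. X.~Wang~\cite{xwang} obtained sharp rates for convex regression with $d\ge4$ and Lipschitz regression with $d\ge2$. In the Lipschitz case the targets are triangular waves of nearly maximal slope, a device credited there to Peng. Theorem~\ref{thm:rough} borrows this idea.

Those arguments concern the loss associated with the fitting criterion. For $\beta<2$ the estimator is optimal in that loss, and Theorem~\ref{thm:main} needs a different argument. Its comparison of two fits with common noise is a form of the firm non-expansiveness of convex projections; see~\cite{kpr,xwang} for related uses of projection inequalities. The steps that turn this comparison into slack, and then exploit the slack on elongated boxes, appear to be new.

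For kernel estimators, it is classical that integrating out a variable changes the best bandwidth~\cite{newey}. Bickel and Ritov~\cite{br} studied when a single estimator can serve both for a function and for its functionals, and Nickl~\cite{nickl} established such a property for constrained maximum likelihood in one dimension. Theorem~\ref{thm:main} shows that the KL estimator suffers from the same oversmoothing as a kernel estimator tuned for the density, although it has no bandwidth and the target satisfies its constraints with room to spare.

\paragraph{Conclusion.}
We have determined the $L^2$ rate of the KL estimator of the KR map for every $d\ge2$, every integer smoothness vector and every ordering, up to logarithms at $\beta=2$. It is always polynomially slower than an attainable rate. Our results do not cover radii that tend to infinity with $n$, and we do not know whether a suitable growing radius repairs the rate. We also do not know whether Theorem~\ref{thm:rough} has a local version.

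\clearpage
\appendix

The Supplement is organized as follows. Section~\ref{sec:one} isolates one component of the objective, and Section~\ref{sec:ep} gives two empirical process bounds. Sections~\ref{sec:upper}, \ref{sec:main} and~\ref{sec:rough} prove Proposition~\ref{prop:upper}, Theorem~\ref{thm:main} and Theorem~\ref{thm:rough}.

\section{Detailed proofs}

\subsection{One component of the objective}\label{sec:one}

Write $x=(x_1,x')$ and $\I v(x)=\int_0^{x_1}v(y,x')\,dy$. The first components of maps in $\T(M)$ are the functions $\I q$ with $q$ in the convex set
\[
\Q(M)=\Big\{q:\ \int_0^1q\,dx_1\equiv1,\ \ q\ge1/M,\ \ \N(q)\le M\Big\},\qquad \N(q):=\N_1(\I q).
\]
Since $\|\I v\|_\s\le\|v\|_\s$, the norm $\N$ is equivalent to $\|\cdot\|_\s$. Problem~\eqref{eq:objective} separates over the components, because $g$ is a product. Hence $\hat q=D_1S^n_1$ maximizes $P_n\ell(q)$ over $\Q(M)$ to within $e_n$, where
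\[
\ell(q)=\log q+\log g_1(\I q).
\]
The function $e^{\ell(q)}=D_1[G_1(\I q)]$ is a conditional density in $x_1$. If $q_*=D_1S^f_1$, then $f=e^{\ell(q_*)}\bar f$, where $\bar f$ is the marginal density of $x'$.

For $q,q_*\in\Q(M)$ and $u=q-q_*$, we have
\begin{equation}\label{eq:H}
\begin{gathered}
H:=\ell(q)-\ell(q_*)=Uu+V\I u,\\
U=\int_0^1\frac{dy}{q_*+yu},\qquad V=\int_0^1(\log g_1)'(\I q_*+y\I u)\,dy .
\end{gathered}
\end{equation}
The set $\A$ is stable under decreasing an entry. The product and chain rules therefore bound $U$, $V$ and $H$ in $\|\cdot\|_\s$ in terms of $M$. Also $U$ is bounded below, so Gr\"onwall's inequality in $x_1$ gives $\|H\|_2\asymp\|u\|_2$. Since $Pe^H=1$, for $f\in\F(M)$ we obtain
\begin{equation}\label{eq:KL}
-PH=P(e^H-1-H)\asymp\|H\|_2^2\asymp\|u\|_2^2 .
\end{equation}

We also use the standard one-dimensional interpolation inequality, applied along coordinate lines:
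\begin{equation}\label{eq:interp}
b^l\|D_j^lv\|_2\le C\big(\|v\|_2+b^{s_j}\|D_j^{s_j}v\|_2\big),\qquad 0\le l\le s_j,\quad 0<b\le1 .
\end{equation}

\subsection{Empirical process bounds}\label{sec:ep}

For $t\in(0,1]$, divide the $j$th axis into $2^{\lceil s_j^{-1}\log_2(1/t)\rceil}$ equal intervals. Let $\Pi_t^{(j)}$ be the orthogonal projection onto the functions that are polynomials of degree less than $s_j$ in $x_j$ on each interval. These projections commute and are uniformly bounded on $L^\infty$. Put $\Pi_t=\prod_j\Pi^{(j)}_t$ and $\Delta_t=\Pi_{t/2}-\Pi_t$. The range $W_t$ of $\Pi_t$ has dimension at most $Ct^{-\beta}$. Taylor's formula gives
\begin{equation}\label{eq:approx}
\|h-\Pi^{(j)}_th\|_2\le Ct\|D_j^{s_j}h\|_2,\qquad \sup_\X|h-\Pi_th|\le Ct\|h\|_\s .
\end{equation}

Let $\nu$ be a random finite signed measure such that, for each fixed bounded $h$,
\begin{equation}\label{eq:var}
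\E\,\nu(h)^2\le\Gamma\|h\|_2^2/n .
\end{equation}
This holds for $\nu=P_n-P$ with $\Gamma=\|f\|_\infty$. It also holds with $\Gamma=2\|f-\tilde f\|_\infty$ for the difference of the centered empirical measures of two samples, from $f$ and $\tilde f$, that are maximally coupled one observation at a time. Indeed, such a pair satisfies $\E(h(X)-h(\tilde X))^2\le2\int h^2|f-\tilde f|$.

For a fixed finite-dimensional space $W$ of bounded functions, expansion in an orthonormal basis gives
\begin{equation}\label{eq:xi}
\E\,\xi(W)^2\le\Gamma\dim(W)/n,\qquad \xi(W):=\sup\{\nu(h):h\in W,\ \|h\|_2\le1\}.
\end{equation}

\begin{lemma}\label{lem:modulus}
Suppose $\beta<2$, and put $\eps=\sqrt{r_n}$ and $\gamma=(2-\beta)/4$. Under~\eqref{eq:var}, there is a random variable $Z$ with $\E Z^2\le C\Gamma$ such that, for all $h$ with $\|h\|_\s<\infty$,
\[
|\nu(h)|\le Z\eps^2\big(y+y^\gamma\|h\|_\s^{1-\gamma}\big),\qquad y=\|h\|_2/\eps .
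\]
\end{lemma}

\begin{proof}
Let $t_l=2^{-l}\eps$. By~\eqref{eq:approx}, $h=\Pi_\eps h+\sum_{l\ge0}\Delta_{t_l}h$ uniformly, and
\[
\|\Delta_{t_l}h\|_2\le\min\{\eps y,\ Ct_l\|h\|_\s\}\le C\eps\,2^{-l(1-\gamma)}y^\gamma\|h\|_\s^{1-\gamma}.
\]
So we may take $Z=C\eps^{-1}\sum_{l\ge0}2^{-l(1-\gamma)}\xi(W_{t_l})$. Since $\eps^{-\beta}/n=\eps^2$, we have $\E\,\xi(W_{t_l})^2\le C\Gamma2^{l\beta}\eps^2$. Minkowski's inequality and $1-\gamma>\beta/2$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:boxes}
Let $\nu=P_n-P$ with $c\le f\le C$. Partition $\X$ into $K\le n$ congruent boxes $B$. Let $v_B$ be deterministic functions vanishing outside $B$, with $|v_B|\le C$ and $\|v_B\|_2^2\ge c/K$. For each $\delta>0$ there are $c_0,p_0,K_0>0$, depending only on $\delta,c,C$, such that the following holds for $K\ge K_0$. With probability at least $1-\delta$,
\[
\sum_{B\in\mathcal G}|\nu(v_B)|\ge c_0\sqrt{K/n}
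\]
simultaneously for all families $\mathcal G$ of at least $(1-p_0)K$ boxes.
\end{lemma}

\begin{proof}
For large $K$ we have $\E\nu(v_B)^2\asymp(nK)^{-1}$, and
\[
\E\nu(v_B)^4\lesssim (nK)^{-2}+n^{-3}K^{-1}\lesssim(nK)^{-2}.
\]
H\"older's inequality gives $\E|\nu(v_B)|\gtrsim(nK)^{-1/2}$. So $Y=\sum_B|\nu(v_B)|$ has $\E Y\gtrsim\sqrt{K/n}$. Changing one observation changes $Y$ by $O(1/n)$, so $\operatorname{Var}Y\lesssim1/n$ by the Efron--Stein inequality. Hence $Y\ge\E Y/2$ with probability $1-O(1/K)$.

By Markov's inequality, $\sum_B\nu(v_B)^2\lesssim1/(\delta n)$ with probability at least $1-\delta/2$. On that event, any $p_0K$ boxes contribute $O(\sqrt{p_0K/(\delta n)})$ to $Y$, by Cauchy--Schwarz. This is at most $\E Y/4$ for small $p_0$.
\end{proof}

Fix a nonzero $\varphi_0\in C_c^\infty((0,1)^d)$ and put $\varphi=D_1D_2^{s_2}\varphi_0$. For a box $B$, let $\varphi_B$ be $\varphi$ composed with the coordinatewise affine map from $B$ to $\X$, extended by zero. Then $\int_0^1\varphi_B\,dx_1\equiv0$. Moreover, $\I\varphi_B$ vanishes outside $B$ and is bounded by a constant times the first side length of $B$.

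\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:upper}

For (1), apply~\eqref{eq:H} with $q=\hat q$. Since $P_nH\ge-e_n$, relation~\eqref{eq:KL} gives $c\|u\|_2^2\le\nu(H)+e_n$, where $\nu=P_n-P$. If $\beta<2$, Lemma~\ref{lem:modulus} shows that $y=\|u\|_2/\eps$ satisfies $y^2\le CZ(y+y^\gamma)+C$. Hence
\begin{equation}\label{eq:pathwise}
\|\hat q-q_*\|_2\le C(1+Z)\eps .
\end{equation}
If $\beta\ge2$, expand $H$ over the dyadic levels $r_n\le t\le1$. Then~\eqref{eq:approx} and~\eqref{eq:xi} give
\[
\E\sup_{\|h\|_\s\le C}|\nu(h)|\lesssim r_n+n^{-1/2}\sum_tt^{1-\beta/2}.
\]
This is $O(r_n)$ for $\beta>2$ and $O(r_n\log n)$ for $\beta=2$. The same argument applies to every component. Finally, $\|\I u\|_2\le\|u\|_2$, and the KL divergence is the sum over the components of the terms~\eqref{eq:KL}.

For (2), fix $k$ and let $h_y(x_{(k+1):d})=\int1\{x_k\le y\}f\,dx_1\cdots dx_k$. Then $\|h_y\|_\s\le C$, $h_1\ge b$ for a constant $b>0$ determined by $M$ and $g$, and $F_k(y\mid\cdot)=h_y/h_1$. The functions in $W_t$ that depend only on $x_{(k+1):d}$ form a space of dimension at most $Ct^{-\beta_1}$. Estimate the coefficients of $h_y$ in an orthonormal basis of this space by sample means. The resulting $\hat h_y$ satisfies
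\[
\E\|\hat h_y-h_y\|_2^2\le C(t^2+t^{-\beta_1}/n)
\]
uniformly in $y$. Take $t=n^{-1/(2+\beta_1)}$. Truncate $\hat h_{x_k}/\max(\hat h_1,b)$ to $[0,1]$ and apply the Lipschitz function $G_k^{-1}$. This estimates $S^f_k$ at the stated rate. Projecting in $L^2$ onto the closed convex set $\T(M)$ does not increase the error. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Put $\eps=\sqrt{r_n}$. The proof uses parameters $\kappa,\lambda,\zeta,\theta\in(0,1/2)$, each chosen sufficiently small given the preceding ones, and then a large integer $J$. None of them depends on $n$. Constants $c,C$ may depend on the data of the theorem, but not on these five parameters. Terms $o(\cdot)$ refer to $n\to\infty$ with the parameters fixed, and are uniform over estimators.

Let $q_0=D_1S^{f_0}_1$, so that $\N(q_0)<M_0$ and $\min q_0>1/M_0$. The derivative of $\ell$ at $q_0$ and the associated inner product are
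\[
Lv=v/q_0+(\log g_1)'(\I q_0)\,\I v,\qquad \langle u,v\rangle_*=\int Lu\,Lv\,f_0 .
\]
As in Section~\ref{sec:one}, $\|Lv\|_\s\le C\|v\|_\s$ and $\|v\|_*\asymp\|Lv\|_2\asymp\|v\|_2$.

\paragraph{Step 1: the targets and the good event.}
For $m=1,\dots,J$ and $k_j=\lceil\eps^{-1/s_j}\rceil$, define
\[
\psi_m=\rho_0\,\eps\sin(2\pi mx_1)\prod_{j\ge2}\sin(2\pi k_jx_j),\qquad q_m=q_0+\psi_m,\qquad f_m=e^{\ell(q_m)}\bar f_0 .
\]
For $\alpha\in\A$, we have $\|D^\alpha\psi_m\|_\infty\le C\rho_0J^{\alpha_1}\eps^{1-[\alpha]+\alpha_1/s_1}$. This is $o(1)$ unless $\alpha$ belongs to
\[
\A_0=\{\alpha:\ \alpha_1=0,\ [\alpha]=1\}.
\]
So $\|\psi_m\|_\s\le C\rho_0$ for large $n$. Fix $\rho_0>0$ small enough that $q_m\in\Q(M_0)$ and $\|f_m-f_0\|_\s\le\rho$. The last $d-1$ components of the KR map are unchanged, so $f_m\in\F(M_0)$. Also $\|f_m-f_0\|_\infty\le C\eps$.

Partition $\X$ into congruent boxes with side lengths
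\[
b_1=\lceil\kappa^2\eps^{-1/s_1}\rceil^{-1},\qquad b_j=\lceil(\kappa\eps)^{-1/s_j}\rceil^{-1}\quad(j\ge2).
\]
Their number $K$ tends to infinity and satisfies
\begin{equation}\label{eq:K}
\sqrt{K/n}=(1+o(1))\,\kappa^{1-\beta_1/2}\eps .
\end{equation}

Draw a sample from $f_0$, and couple a sample from each $f_m$ maximally to it. Let $\nu$ and $\nu_m$ be the centered empirical measures. Let $\Omega$ be the event on which the following three properties hold:
\begin{enumerate}
\item The variable $Z$ of Lemma~\ref{lem:modulus} for $\nu$ is at most a large constant.
\item For each $m$, the variable $Z$ for $\nu_m-\nu$ is at most $\eps^{1/4}$.
\item The conclusion of Lemma~\ref{lem:boxes} holds for $\nu$ and $v_B=L\varphi_B$, with $\delta/6$ in place of $\delta$.
\end{enumerate}
In the second property $\Gamma\le C\eps$, so it fails with probability at most $CJ\eps^{1/2}$. In the third, $v_B$ is supported in $B$ and equals $\varphi_B/q_0+o(1)$ uniformly. Thus $c_0$ and $p_0$ do not depend on $\kappa$. For large $n$ we have $\PP(\Omega)\ge1-\delta/2$. Steps 2--5 take place on $\Omega$.

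Apply the estimator to the $m$th sample. Denote its radius by $\hat M_m$, and write $\hat q_m=q_m+u_m$ for the diagonal derivative of its first component. The proof of~\eqref{eq:pathwise} is pathwise and uniform over radii in $[M_0,M_1]$, so $\|u_m\|_2\le C\eps$.

\paragraph{Step 2: an approximate first-order condition.}
Define the linear functional
\[
R_m(v)=\nu(Lv)-\langle u_m,v\rangle_* .
\]
By Lemma~\ref{lem:modulus}, for $0<y\le1$,
\begin{equation}\label{eq:Rbound}
\|v\|_\s\le C,\quad\|v\|_2\le Cy\eps\qquad\Longrightarrow\qquad|R_m(v)|\le Cy^\gamma\eps^2 .
\end{equation}
Suppose that $\int_0^1q\,dx_1\equiv1$, $\|q-q_0\|_2\le C\eps$ and $\N(q)\le\hat M_m+\tau$ with $0\le\tau\le1$. We claim that
\begin{equation}\label{eq:foc}
R_m(q-\hat q_m)\le(C\tau+o(1))\eps^2 .
\end{equation}

First let $\tau=0$. The functions $q$ in question are uniformly Lipschitz, so $\|q-q_0\|_\infty=o(1)$. In particular $q\in\Q(\hat M_m)$. Put $v=q-q_m$ and $H=\ell(q)-\ell(q_m)$. By~\eqref{eq:H}, we have $\|H\|_\infty=o(1)$ and $\|H-Lv\|_2=o(\eps)$, while $\|H-Lv\|_\s\le C$. Lemma~\ref{lem:modulus} then gives $\nu(H-Lv)=o(\eps^2)$ and $(\nu_m-\nu)(H)=o(\eps^2)$. The identity in~\eqref{eq:KL} gives $\int Hf_m=-\frac12\|v\|_*^2+o(\eps^2)$. So the average of $H$ over the $m$th sample equals
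\[
\nu(Lv)-\tfrac12\|v\|_*^2+o(\eps^2).
\]
Apply this expansion to $\hat q_m$ and to $\hat q_m+t(q-\hat q_m)$, where $0<t\le1$. Near-optimality of $\hat q_m$ yields
\[
tR_m(q-\hat q_m)\le Ct^2\eps^2+o(\eps^2),
\]
uniformly in $t$. Letting $t\to0$ slowly enough proves~\eqref{eq:foc} for $\tau=0$.

For $\tau>0$, put $t=\tau/(\hat M_m+\tau-\N(q_0))\le C\tau$. Then $\N(q-t(q-q_0))\le\hat M_m$. Apply the previous case to this function, and bound $tR_m(q-q_0)$ by~\eqref{eq:Rbound}.

\paragraph{Step 3: two accurate fits have nearly the same error.}
Call $m$ \emph{accurate} if $\|\I u_m\|_1\le\theta\eps/J$. Suppose, for contradiction, that two distinct indices $m,m'$ are accurate and that $|\hat M_m-\hat M_{m'}|\le\theta$. Put
\[
w=u_{m'}-u_m,\qquad\psi=\psi_{m'}-\psi_m,\qquad\bar q=\tfrac12(\hat q_m+\hat q_{m'}).
\]
Then $\hat q_{m'}-\hat q_m=w+\psi$. We have $f_0Lw=\bar f_0\,D_1[g_1(\I q_0)\I w]$, and $\I w$ vanishes at $x_1=0$ and $x_1=1$. Since $\|D_1L\psi\|_\infty\le CJ\eps$, integration by parts gives
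\[
|\langle w,\psi\rangle_*|=\Big|\int\bar f_0\,g_1(\I q_0)\,\I w\,D_1L\psi\Big|\le C\theta\eps^2 .
\]
Now use each fit as a competitor for the other in~\eqref{eq:foc}, with $\tau=\theta$. This gives
\[
R_m(w+\psi)\le C\theta\eps^2,\qquad R_{m'}(w+\psi)\ge-C\theta\eps^2 .
\]
The difference of the two left sides is $\|w\|_*^2+\langle w,\psi\rangle_*$. Consequently
\begin{equation}\label{eq:close}
\|w\|_2^2\le C\theta\eps^2,\qquad R_m(\bar q-\hat q_m)=\tfrac12R_m(w+\psi)\ge-C\theta\eps^2 .
\end{equation}

\paragraph{Step 4: the smoothed average has slack.}
Let $\lambda_j=\lambda\eps^{1/s_j}$, and let $\chi\in C_c^\infty((0,1)^{d-1})$ be a probability density. Define
\[
Av(x)=\int v\big(x_1,((1-\lambda_j)x_j+\lambda_jz_j)_{j\ge2}\big)\chi(z)\,dz .
\]
This operator evaluates $v$ only in $\X$. It commutes with $\I$, preserves constants, and satisfies $\|D^\alpha Av\|_\infty\le\|D^\alpha v\|_\infty$. The fundamental theorem of calculus and~\eqref{eq:interp} give
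\begin{equation}\label{eq:A1}
\|Av-v\|_2\le C\sum_{j\ge2}\lambda_j\|D_jv\|_2\le C\lambda\big(\|v\|_2+\eps\|v\|_\s\big).
\end{equation}
Moving the derivatives onto $\chi$ gives, for $\alpha\in\A_0$,
\begin{equation}\label{eq:A2}
|D^\alpha Av(x)|\le C\lambda^{-|\alpha|}\eps^{-1}\sup\{|v(x_1,y')|:\ |y_j-x_j|\le\lambda_j\ \ \forall j\ge2\}.
\end{equation}

For $\alpha\in\A_0$, let $\mu_\alpha=\|D^\alpha\hat q_m\|_\infty$ and $\mu'_\alpha=\|D^\alpha\hat q_{m'}\|_\infty$. Put
\[
\bar\mu_\alpha=\tfrac12(\mu_\alpha+\mu'_\alpha),\qquad z_\alpha=\tfrac12(\mu'_\alpha-\mu_\alpha),\qquad Y_\alpha=\tfrac12D^\alpha A(w+\psi).
\]
Then $|D^\alpha A\bar q-Y_\alpha|\le\mu_\alpha$ and $|D^\alpha A\bar q+Y_\alpha|\le\mu'_\alpha$. Hence, pointwise,
\begin{equation}\label{eq:twosided}
\pm D^\alpha A\bar q\le\min\{\mu_\alpha\pm Y_\alpha,\ \mu'_\alpha\mp Y_\alpha\}=\bar\mu_\alpha-|Y_\alpha\mp z_\alpha| .
\end{equation}
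We discard two families of boxes so that $Y_\alpha$ stays away from $\pm z_\alpha$ on the rest.

\emph{First family.} For $\alpha\in\A_0$, the function $\frac12D^\alpha\psi$ is a number in $[\rho_0,C]$ times
\[
\cos(\pi(m+m')x_1)\,\sin(\pi(m'-m)x_1)\prod_{j\ge2}\sin(2\pi k_jx_j+\alpha_j\pi/2).
\]
Outside a set of volume $Cy$, each of the $d$ factors not involving $x_2$ has modulus at least $y$. The $x_2$ factor falls in any given interval of length $b$ on a set of measure at most $C\sqrt b$. For every real $z$ and every $\sigma>0$, Fubini's theorem therefore gives
\[
\operatorname{vol}\{|\tfrac12D^\alpha\psi-z|\le3\sigma\}\le Cy+C\sqrt{\sigma/y^d}.
\]
Choose $y$, and then $\sigma\in(0,1)$, so that this is at most $p_0/(4|\A_0|)$. The constant $\sigma$ does not depend on $n$, $m$, $m'$ or the five parameters.

On each box, $\frac12D^\alpha\psi$ varies by at most $C\sum_{j\ge2}\kappa^{1/s_j}+o(1)$, which is less than $\sigma$ for small $\kappa$. Discard every box containing a point where $|\frac12D^\alpha\psi\pm z_\alpha|\le2\sigma$ for some sign and some $\alpha\in\A_0$. These boxes have total volume at most $p_0/2$.

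\emph{Second family.} Consider the cells on which $\Pi_{\zeta\eps}w$ is a polynomial. If its modulus exceeds $\zeta\eps$ somewhere on a cell, then its squared $L^2$ norm on that cell is at least $c(\zeta\eps)^{2+\beta}$. By~\eqref{eq:close}, there are at most $C\theta\zeta^{-2-\beta}\eps^{-\beta}$ such cells. Outside them, $|w|\le C\zeta\eps$ by~\eqref{eq:approx}.

Enlarge each such cell by $\lambda_j$ in each direction $j\ge2$, and discard every box that meets an enlarged cell. One cell removes a volume of at most $C\kappa^{-2}\eps^\beta$. The total is at most $C\theta\zeta^{-2-\beta}\kappa^{-2}$, which is less than $p_0/2$ for small $\theta$.

Let $\mathcal G$ be the family of remaining boxes, of which there are at least $(1-p_0)K$. For $\alpha\in\A_0$ and $j\ge2$ we have $\|D_jD^\alpha\psi\|_\infty\le Ck_j$, so $\|D^\alpha(A\psi-\psi)\|_\infty\le C\lambda$. Together with~\eqref{eq:A2}, this shows that on the boxes of $\mathcal G$,
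\[
|Y_\alpha-\tfrac12D^\alpha\psi|\le C\lambda+C\lambda^{-|\alpha|}\zeta\le\sigma
\]
for small $\lambda$ and $\zeta$. Hence $|Y_\alpha\pm z_\alpha|\ge\sigma$ there, and~\eqref{eq:twosided} gives
\begin{equation}\label{eq:slack}
|D^\alpha A\bar q|\le\bar\mu_\alpha-\sigma\qquad\text{on every }B\in\mathcal G,\text{ for every }\alpha\in\A_0 .
\end{equation}

\paragraph{Step 5: the slack can be used to fit noise.}
Define
\[
\eta=\frac{\sigma\kappa\eps}{2\|\varphi\|_\s}\sum_{B\in\mathcal G}\operatorname{sign}\big(\nu(L\varphi_B)\big)\,\varphi_B,\qquad q=q_0+A(\bar q-q_0)+\eta .
\]
Then $\int_0^1q\,dx_1\equiv1$ and $\|q-q_0\|_2\le C\eps$. By the choice of the side lengths, for large $n$,
\[
\|D^\alpha\eta\|_\infty\le\tfrac12\sigma\kappa\eps\prod_jb_j^{-\alpha_j}\le\sigma\kappa^{2\alpha_1}\eps^{1-[\alpha]},\qquad\alpha\in\A .
\]
For $\alpha\in\A_0$, this is at most $\sigma$, so~\eqref{eq:slack} gives $\|D^\alpha(A\bar q+\eta)\|_\infty\le\bar\mu_\alpha$. For all other $\alpha\in\A$, it is at most $\kappa^2$ for large $n$.

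Next, $\|\I\eta\|_\s=o(1)$. Indeed, if $\alpha_1=0$ then $\|D^\alpha\I\eta\|_\infty\le b_1\|D^\alpha\eta\|_\infty$. Otherwise $D^\alpha\I\eta=D^{\alpha'}\eta$ for some $\alpha'$ with $[\alpha']<1$. Also $\|q_0-Aq_0\|_\s=o(1)$, because $q_0$ is smooth.

Thus each entry of the vector defining $\N(q)$ exceeds the average of the corresponding entries for $\hat q_m$ and $\hat q_{m'}$ by at most $\kappa^2+o(1)$. Monotonicity and the triangle inequality give $\N(q)\le\hat M_m+\theta+C\kappa^2$. We may therefore apply~\eqref{eq:foc} to
\[
q-\hat q_m=\eta+(\bar q-\hat q_m)+(A-\mathrm{Id})(\bar q-q_0).
\]
Bound the second term by~\eqref{eq:close}, and the third by~\eqref{eq:A1} and~\eqref{eq:Rbound}. The result is
\begin{equation}\label{eq:cost}
R_m(\eta)\le C(\kappa^2+\theta+\lambda^\gamma)\eps^2 .
\end{equation}

We now bound $R_m(\eta)$ from below. Lemma~\ref{lem:boxes} holds simultaneously for all large families, so it applies to the random family $\mathcal G$. With~\eqref{eq:K}, it gives
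\[
\nu(L\eta)\ge c\,\kappa^{2-\beta_1/2}\eps^2 .
\]
By the definition of $\varphi$, we can write $\eta=D_2^{s_2}\eta_0$, where $\eta_0$ has compact support in the open cube and $\|\eta_0\|_\infty\le C(\kappa\eps)^2$. Also $\|\I\eta\|_\infty=o(\eps)$. Integrating by parts in $x_2$ and using $\|u_m\|_\s\le C$, we get
\[
|\langle u_m,\eta\rangle_*|\le\Big|\int\eta_0\,D_2^{s_2}\Big(\frac{f_0Lu_m}{q_0}\Big)\Big|+C\|u_m\|_2\|\I\eta\|_\infty\le C\kappa^2\eps^2 .
\]
Combining these two bounds with~\eqref{eq:cost} yields
\[
c\,\kappa^{2-\beta_1/2}\le C(\kappa^2+\lambda^\gamma+\theta).
\]
Since $d\ge2$, we have $\beta_1>0$. The inequality is therefore false when $\kappa$ is small and $\lambda^\gamma,\theta\le\kappa^2$. This contradicts the assumption of Step 3.

\paragraph{Step 6: conclusion.}
On $\Omega$, the radii of any two accurate indices differ by more than $\theta$. So at most $1+M_1/\theta$ indices are accurate. Take $J\ge2(1+M_1/\theta)/\delta$. Then
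\[
\frac1J\sum_{m=1}^J\PP(m\text{ is accurate})\le\PP(\Omega^c)+\frac{1+M_1/\theta}{J}\le\delta .
\]
Hence some $m$ is accurate with probability at most $\delta$. Since $\I u_m=S^n_1-S^{f_m}_1$, the theorem holds with $f=f_m$ and constant $\theta/J$. \qed

\begin{rmq}\label{rmq:closure}
Smooth functions satisfying the constraints strictly are uniformly dense in $\Q(M)$, provided one such function $q_0$ exists. To see this, apply the smoothing of Step 4 in all $d$ variables, with widths $\lambda\to0$. It increases $\N$ by $O(\lambda)$, and changes $\int_0^1q\,dx_1$ by $O(\lambda)$ in $\|\cdot\|_\s$. Subtract this defect, and mix with $q_0$ in a proportion of order $\lambda$. It follows that near-maximizers over functions with continuous derivatives are also near-maximizers over $\Q(M)$.
\end{rmq}

\subsection{Proof of Theorem~\ref{thm:rough}}\label{sec:rough}

Write $s=s_2$, and recall that $r_n=n^{-1/\beta}\ge n^{-1/2}$. We choose small constants $\kappa$ and $\zeta$, and then a parameter $\theta$. The latter is a small constant if $\beta>2$, and equals $(\log n)^{-9s}$ if $\beta=2$. Constants $c,C$ do not depend on these three parameters.

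\paragraph{The target.}
By smoothing a square wave, choose a smooth $1$-periodic function $\phi$ that vanishes near the integers and satisfies
\[
|\phi|\le1,\qquad\int_0^1\phi=0,\qquad\int_0^1\phi^2\ge1-\theta,\qquad\|\phi^{(l)}\|_\infty\le C_l\theta^{-l}.
\]
Let $\Phi$ be the periodic mean-zero function with $\Phi^{(s)}=\phi$. Then $|\Phi^{(l)}|\le1$ for $l\le s$. Put $k=\lceil(\kappa r_n)^{-1/(2s)}\rceil$ and $a=k^{-s}$, so that $a^2=(1+o(1))\kappa r_n$. Define
\[
q_*=1+Ma\,\phi(x_1)\Phi(kx_2),\qquad f=e^{\ell(q_*)}\prod_{j\ge2}g_j(x_j).
\]
The derivative $h=D_2^sq_*=M\phi(x_1)\phi(kx_2)$ is bounded by $M$. Every other $\alpha\in\A$ has $\alpha_2<s$, and so $\|D^\alpha(q_*-1)\|_\infty=o(1)$. The other components of $S^f$ are $S^f_j(x)=x_j$. Hence $f\in\F(M)$ for large $n$.

Let $u=\hat q-q_*$, $H=\ell(\hat q)-\ell(q_*)$ and $\nu=P_n-P$.

\paragraph{Every near-maximizer has a large likelihood gain.}
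Partition $\X$ into boxes with sides $1/\lfloor r_n^{-1/s_j}\rfloor$. Their number satisfies $K\le n$ and $K/n\to1$. Let $L$ be the derivative of $\ell$ at the constant function $1$, and put
\[
\eta=\frac{r_n}{\|\varphi\|_\s}\sum_B\operatorname{sign}\big(\nu(L\varphi_B)\big)\varphi_B .
\]
Then $\|D^\alpha\eta\|_\infty\le r_n^{1-[\alpha]}$, so $1+\eta\in\Q(M)$ for large $n$. We have $\ell(1+\eta)-\ell(1)=L\eta+O(r_n^2)$ uniformly. By~\eqref{eq:KL},
\[
P_n[\ell(1+\eta)-\ell(q_*)]\ge\nu(L\eta)+\nu(\ell(1)-\ell(q_*))-C(a^2+r_n^2).
\]
By Lemma~\ref{lem:boxes}, the first term is at least $cr_n$ with probability at least $1-\delta/4$. The second term is centered, with standard deviation $O(an^{-1/2})=o(r_n)$. Fix $\kappa$ small enough to absorb $Ca^2$. Since $PH\le0$, for large $n$ we obtain
\begin{equation}\label{eq:gain}
\nu(H)\ge P_nH\ge c_1r_n
\end{equation}
with probability at least $1-\delta/2$. The constant $c_1>0$ does not depend on $\zeta$ or $\theta$.

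\paragraph{An accurate fit has a small likelihood gain.}
Suppose $\|\I u\|_1\le\theta^{s+2}a$. Integration by parts gives
\[
\|u\|_2^2=-\int\I u\,D_1u\le Ca,\qquad\Big|\int h\,D_2^su\Big|\le\|\I u\|_1\|D_1D_2^sh\|_\infty\le C\theta .
\]
Since $|D_2^s\hat q|\le M$ and $\|h\|_2^2\ge M^2(1-\theta)^2$, it follows that
\[
\|D_2^su\|_2^2=\|D_2^s\hat q\|_2^2-\|h\|_2^2-2\int h\,D_2^su\le C\theta .
\]
For large $n$ we have $a\le\theta$. By~\eqref{eq:H}, the product rule and~\eqref{eq:interp}, $H$ then belongs to the deterministic class
\[
\mathcal H=\{v:\ \|v\|_\s\le C,\ \ \|v\|_2\le C\sqrt a,\ \ \|D_2^sv\|_2\le C\sqrt\theta\}.
\]

Write $v\in\mathcal H$ as $\Pi_\theta v+\sum_t\Delta_tv$ plus a remainder, where $t$ runs over the levels $2^{-l}\theta\ge\zeta r_n$ with $l\ge0$. By~\eqref{eq:approx}, the remainder is uniformly at most $C\zeta r_n$. At level $t$, split $\Delta_tv$ using the projection $E_t=\Pi^{(2)}_{t\theta^{-1/4}}$, which commutes with $\Delta_t$:
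\begin{itemize}
\item $E_t\Delta_tv$ has $L^2$ norm at most $Ct$. It lies in $E_tW_{t/2}$, a space of dimension at most $C\theta^{1/(4s)}t^{-\beta}$.
\item $(\mathrm{Id}-E_t)\Delta_tv$ lies in $W_{t/2}$. By~\eqref{eq:approx}, its $L^2$ norm is at most $\|v-E_tv\|_2\le Ct\theta^{1/4}$.
\end{itemize}
Applying~\eqref{eq:xi} to each piece gives
\[
\E\sup_{v\in\mathcal H}|\nu(v)|\le C\sqrt{a\theta^{-\beta}/n}+C\theta^{1/(8s)}n^{-1/2}\sum_tt^{1-\beta/2}+C\zeta r_n .
\]
The first term is $o(r_n)$. If $\beta>2$, the second is at most $C\theta^{1/(8s)}\zeta^{1-\beta/2}r_n$. If $\beta=2$, it is at most $C\theta^{1/(8s)}r_n\log n=o(r_n)$. Choosing $\zeta$, and then $\theta$ when $\beta>2$, makes the whole expression at most $c_1\delta r_n/2$ for large $n$.

By Markov's inequality, $\sup_{\mathcal H}|\nu|<c_1r_n$ with probability at least $1-\delta/2$. Together with~\eqref{eq:gain}, this shows that $H\notin\mathcal H$ with probability at least $1-\delta$. On that event,
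\[
\|S^n_1-S^f_1\|_1=\|\I u\|_1>\theta^{s+2}a\ge\tfrac12\theta^{s+2}\sqrt{\kappa r_n},
\]
which is the required bound. \qed

\end{document}
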